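# How far from optimal are iso-probability thresholds in multilevel splitting?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lagnoux and Lezaud optimise the splitting estimator of a rare event probability $p$ by taking iso-probability thresholds, that is, level sets of the committor. We determine how far this choice can be improved when the cost is the number of launched particles. If the committor evolves continuously, it cannot be improved. For $p\le1/2$, the work-normalised relative variance $\min_m m^2(p^{-1/m}-1)$ is the exact infimum over all unbiased weighted splitting algorithms, with adaptive thresholds, state-dependent replication and roulette allowed. For Markov chains the committor jumps, and the best iso-probability thresholds only guarantee, up to a constant, the geometric mean of the optimal and crude Monte Carlo performances. This is sharp, and the worst loss is of order $p^{-1/2}/\ln(1/p)$. We also find the order of the worst loss when the jumps are bounded, and a sharp cubic cost bound for confidence intervals. As an example, we consider a repairable system with independent components.

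**Keywords:** splitting; rare events; importance function; committor; work-normalised variance; lower bounds; Bellman function

## 1 Introduction

Crude Monte Carlo needs about $1/p$ trajectories to estimate a small probability $p$. Multilevel splitting reduces this effort by surrounding the target with nested sets and replicating a trajectory whenever it enters a new one. Its efficiency depends on the replication numbers (Glasserman et al., 1999; Lagnoux, 2006) and, in several dimensions, on the shape of the sets (Dean and Dupuis, 2009).

The reference shape is given by the committor, which is the probability of reaching the target from the current state. Garvels et al. (2002) identify it as the optimal importance function. Cérou et al. (2019) show that it minimises the asymptotic variance of adaptive splitting for diffusions. Lagnoux and Lezaud (2016) divide each threshold into cells and isolate a term of the variance that vanishes for iso-probability thresholds. Their optimal algorithm (Proposition 4.1 there) cancels this term. Assuming this shape, they also find that a step of probability at least $1/9$ should not be subdivided (Proposition 5.2 there). Their analysis uses one replication number per threshold, and assumes continuous trajectories as a simplification.

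Another line of work charges every time step and lets replication depend on the state. The optimal effort is then proportional to a local standard deviation (Melas, 1993; Webber et al., 2020), and Aristoff et al. (2023) point out that this coordinate differs from the committor. Gupta and Juneja (2026) optimise the allocation for splitting at deterministic times. To our knowledge, no sharp bound was known on the loss caused by using the committor.

In this paper we compute this loss. The cost is the mean number of launched particles, which is the simplified cost of Lagnoux and Lezaud. Let $W^*$ be the least product of cost and relative variance over the general splitting algorithms of Section 2.3. Let $W_{\rm iso}$ be the least product for the branching algorithm with iso-probability thresholds. For $p\le1/2$, we first prove that

$$W^*\ge\min_{m\ge1}m^2(p^{-1/m}-1),$$

with equality when the committor evolves continuously. Their optimal value and their constant $1/9$ are therefore exact in a much larger class of algorithms.

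Our main result shows that the continuity assumption is essential. Every Markov chain satisfies

$$W_{\rm iso}\le4\sqrt{W^*/p},$$

and this is attained up to a constant at every order of magnitude of $W^*$. Thus the exact committor may cost $p^{-1/2}\ln(1/p)$ on a chain where the same algorithm, with other thresholds, costs $\ln^2(1/p)$.

Section 2 defines the algorithms and Section 3 gives two general lower bounds. Section 4 treats the setting of Lagnoux and Lezaud, including their cell-dependent cost. Sections 5 and 6 measure the effect of jumps on the variance and on confidence intervals. The proofs are in the appendices.

## 2 Splitting algorithms

### 2.1 The process and its committor

Let $X$ be a strong Markov process started at $O$ and almost surely absorbed in one of two disjoint sets $A$ and $B$. It is either a right-continuous process in continuous time or a discrete-time process on a countable space. In the second case we call it a *chain*.

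The committor is $f(x)=\mathbb P_x(X\text{ is absorbed in }B)$, and $F_t=f(X_t)$ is a martingale. Throughout the paper,

$$p=f(O)\in(0,1/2],\qquad L=\ln(1/p),\qquad \kappa=\min_{x>0}\frac{e^x-1}{x^2}=1.5441\ldots$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, except in Example 5.3.

### 2.2 The branching algorithm

Choose sets $B_1\supset\dots\supset B_M\supset B$ and positive integers $N,R_1,\dots,R_M$. Start $N$ particles at $O$. When a trajectory first enters $B_k$, it is replaced by $R_k$ copies, which evolve independently. If it enters several sets at once, it is replicated for each of them.

Let $k(t)$ be the number of sets entered by time $t$, and put $r_k=NR_1\cdots R_k$. A particle has weight $1/r_{k(t)}$, and the estimator $\widehat p$ is the total weight absorbed in $B$. With $\gamma_0=1$ and $\gamma_k=\mathbb P(X\text{ enters }B_k)$, the mean cost and the work-normalised relative variance are

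$$C=\sum_{k=0}^Mr_k\gamma_k,\qquad W=C\,\frac{\operatorname{Var}(\widehat p)}{p^2}.$$

Crude Monte Carlo is the case $M=0$, with $W=(1-p)/p$.

The thresholds are *iso-probability* if $B_k=\{f\ge\lambda_k\}$, with $p<\lambda_1<\dots<\lambda_M\le1$. A level at most $p$ would only change $N$. We denote by $W_{\rm iso}$ the infimum of $W$ over $M$, the levels and the replication numbers.

### 2.3 General splitting algorithms

A particle is now a piece of trajectory issued from $O$, with a nonnegative weight. We start with one particle of weight $1$ at $O$ and alternate two steps. Every choice may be random and may depend on all previous observations.

**Selection:** Each particle is replaced by finitely many copies, possibly none. The total weight of its copies has conditional mean equal to its own weight.

**Launch:** One particle and a stopping rule are chosen. The particle is continued under the law of $X$, with fresh randomness, until the rule stops it or it is absorbed. This costs one unit.

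The algorithm ends when all remaining particles are absorbed, and $\widehat p$ is the weight in $B$. We require that the mean number $C$ of launches be finite and that $\mathbb E\widehat p=p$. We denote by $W^*$ the infimum of $W$ over these algorithms.

This class contains the branching algorithm, where some launches may have zero duration. It also contains fixed-effort splitting, roulette and resampling. It excludes importance sampling and correlated copies. As in Lagnoux and Lezaud (2016), every segment issued from a splitting point is charged, including the continuation of the parent. The usual accounting for last-particle splitting does not charge that continuation (Guyader et al., 2011).

## 3 Algorithm analysis

### 3.1 The variance of the estimator

For a chain with kernel $P$, let $v=P(f^2)-(Pf)^2$ and $v_t=v(X_t)$. We write $\mathbb E_t$ for expectation given $X_0,\dots,X_t$.

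In the branching algorithm, $\widehat p-p$ is the sum, over all steps of all particles, of the weight times the increment of $f$. These terms are orthogonal martingale differences. Moreover, a weighted sum over the particles at time $t$ has the same mean as the corresponding functional of one trajectory. Hence

$$\operatorname{Var}(\widehat p)=\mathbb E\sum_{t\ge0}\frac{v_t}{r_{k(t)}}.\tag{1}$$

This is the step-by-step form of Proposition 3.1 of Lagnoux and Lezaud (2016).

### 3.2 Two lower bounds

**Proposition 3.1.** *Let $U$ be a function of pieces of trajectory. Let $\omega$ be continuous on $[0,1]$, with $\omega(0)=\omega(1)=0$. Suppose that, for every piece $\pi$ ending at a state $x$ and every stopping time $\tau$ of its continuation,*

$$0\le U(\pi)\le\omega(f(x)),\qquad U(\pi)\le\sqrt{\operatorname{Var}_x(F_\tau)}+\mathbb E_x\,U(\pi\text{ continued up to }\tau).$$

*Then $U(O)\le p\sqrt{W^*}$.*

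The proof is a Cauchy–Schwarz argument of the kind used by Melas (1993) and Webber et al. (2020), applied to launches of arbitrary length. The next consequence lets us compare (1) with $W^*$ without knowing an optimal algorithm.

**Proposition 3.2.** *Let $X$ be a chain and let $\beta>0$. Let $(a_t)$ be a bounded, nonnegative, adapted sequence such that $\mathbb E_t\sum_{s\ge t}a_s^2v_s\le\beta^2$ for all $t$. Then*

$$\mathbb E\sum_{t\ge0}a_tv_t\le\beta\,p\sqrt{W^*}.$$

Testing against such sequences is an idea from the duality theory of BMO martingales (Garsia, 1973).

## 4 Algorithm optimisation

### 4.1 The simplified cost

With $m-1$ iso-probability thresholds, equal transition probabilities $g=p^{1/m}$ and real replication numbers $1/g$, the formulas of Lagnoux and Lezaud give $W=m^2(p^{-1/m}-1)$.

**Proposition 4.1.** *For every process of Section 2.1,*

$$W^*\ \ge\ \min_{m\in\{1,2,\dots\}}m^2\big(p^{-1/m}-1\big)\ \ge\ \kappa L^2.$$

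*The first inequality is an equality if time is continuous and $t\mapsto F_t$ is almost surely continuous. If $1/9\le p\le1/2$, then $W^*=(1-p)/p$ for every process.*

Thus no general splitting algorithm improves on crude Monte Carlo when $1/9\le p\le1/2$.

The proof identifies the least expected sum of conditional standard deviations of a martingale going from $p$ to $\{0,1\}$. It follows the Bellman function method, which Alpay and Ivanisvili (2025) apply to the related problem of dyadic square functions of indicators.

### 4.2 The cell-dependent cost

Lagnoux and Lezaud also consider a second cost. A particle launched from cell $i$ of threshold $k$ is charged $c(g_k(i))$. Here $g_k(i)$ is its probability of reaching the next threshold, and $c$ is positive and nonincreasing on $[0,1]$.

In this subsection we work in their optimisation problem. The transition matrices between cells are free, and the $R_k\ge1$ are real. Put

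$$\psi(g)=\frac{g\ln^2g}{1-g},\qquad \alpha(c)=\inf_{0<g<1}\frac{c(g)}{\psi(g)}.$$

**Proposition 4.2.** *For this cost, the following hold.*

*(i) The infimum of $W$ over iso-probability thresholds is $(\alpha(c)+o(1))L^2$ as $p\to0$. If $c$ is convex, no other shape does better.*

*(ii) Thresholds of any shape satisfy $W\ge\alpha(c)L^2/\kappa$.*

*(iii) For every $\kappa'\in(1,\kappa)$, there are a continuous decreasing $c$ and models with two cells per threshold such that $W\le\alpha(c)L^2/\kappa'$ along a sequence $p\to0$.*

The optimality of iso-probability thresholds therefore requires a hypothesis on $c$, because the shape also enters the cost. Without such a hypothesis, the supremum of the asymptotic gain is exactly $\kappa$. We now return to the simplified cost.

## 5 Sensitivity analysis: jumps of the committor

### 5.1 The geometric mean law

For a chain, two states with the same committor may produce very different variances. From one of them the target may be approached gradually, and from the other by a single unlikely jump. Iso-probability thresholds do not distinguish between them.

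**Proposition 5.1.** *For every chain,*

$$W_{\rm iso}\le4\sqrt{W^*/p},$$

*and the levels $\lambda_k=4^kp$ with $R_k=2$ satisfy this bound.*

*Conversely, for every $p\le1/2$ and $w\in[L^2,1/p]$, there is a finite chain with*

$$W^*\asymp w,\qquad W_{\rm iso}\asymp\sqrt{w/p}.$$

*On this chain, a branching algorithm with other thresholds has $W\lesssim w$.*

On a logarithmic scale, the committor thus secures half of the possible gain over crude Monte Carlo, and in general no more. The tuning that gives this guarantee is subcritical: the number of copies grows like $\sqrt f$, whereas the usual balanced tuning makes it grow like $f$.

### 5.2 The size of the jumps

We say that the jumps are *bounded by $K$* if $f(y)\le Kf(x)$ whenever $P(x,y)>0$.

**Proposition 5.2.** *Let $2\le K\le1/p$. Over chains with $f(O)=p$ and jumps bounded by $K$,*

$$\sup\frac{W_{\rm iso}}{W^*}\ \asymp\ \sqrt K\;\frac{\ln\big(e/(Kp)\big)}{L}.$$

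*Over all chains with $f(O)=p$, the supremum is $\asymp p^{-1/2}/L$. Both statements remain true if $W^*$ is replaced by the infimum of $W$ over branching algorithms.*

A loss with exponent arbitrarily close to $1/2$ already occurs in the highly reliable Markovian systems studied by Shahabuddin (1994).

**Example 5.3.** Fix an integer $m\ge2$, put $d=2m+1$, and let $\varepsilon=1/R$ with $R$ a large integer. Constants may depend on $m$.

A system has $d+2$ independent components, each repaired at rate $1$. A component of *order* $b$ fails at rate $\varepsilon^b$. There are $d$ ordinary components of order $1$ and two special components, of orders $m$ and $d$. The system is down when all the ordinary components are down or both special ones are.

Let $X$ be the jump chain, started with all components working and killed on returning to that state. The probability of a system failure is $p\asymp\varepsilon^{2m}$. Let $|x|$ be the total order of the components that are down in state $x$. Then

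$$W_{\rm iso}\gtrsim p^{-1/2},$$

whereas the thresholds $B_k=\{|x|>k\}$, $1\le k\le2m$, with $R_k=R$ give

$$W\lesssim p^{-1/(2m)}.$$

The better algorithm replicates heavily in a state whose committor is *smaller* than that of the starting point.

## 6 Sensitivity analysis: confidence intervals

In the worst cases above, the large variance comes from a route that carries a small share of $p$. One may ask whether any loss remains when only a confidence interval is required.

Say that an algorithm has *precision $\eta$* if $\mathbb P(|\widehat p-p|>\eta p)\le1/100$. Let $C_{\rm iso}(\eta)$ be the infimum of the mean cost of branching algorithms with iso-probability thresholds and precision $\eta$.

**Proposition 6.1.** *For every chain and $0<\eta\le1/2$,*

$$C_{\rm iso}(\eta)\lesssim L\,W^*/\eta^3.$$

*Conversely, for all sufficiently small $p$ and all $\eta\in[p^{1/4},1/2]$, there is a finite chain with*

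$$W^*\asymp L^2,\qquad C_{\rm iso}(\eta)\asymp L^3/\eta^3,$$

*on which a branching algorithm with other thresholds has precision $\eta$ at cost $\lesssim L^2/\eta^2$.*

The chain depends on $\eta$. On it, iso-probability thresholds lose a factor of order at least $L/\eta$, which is unbounded even at fixed precision.

## 7 Conclusion and perspectives

When the cost counts launches, iso-probability thresholds are exactly optimal for a continuously evolving committor. With jumps they can be improved by a factor of order $p^{-1/2}/\ln(1/p)$, and by no more. This improvement requires only a change of thresholds.

We do not know the best constant in place of $4$ in Proposition 5.1. We have not treated a cost equal to the simulated time, nor the effort needed to learn the thresholds from a pre-run. Example 5.3 shows that, for a chain, an accurate estimate of the committor's level sets is not a sufficient goal for such a pre-run.

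## Appendix A. The Bellman function

For $z\ge0$, put

$$\varphi(z)=\sqrt{e^z-1},\qquad \Phi(z)=\min_{m\ge1}m\,\varphi(z/m).$$

The minimum exists because $m\varphi(z/m)\ge\sqrt{mz}$. By the definition of $\kappa$, we have $\Phi(z)\ge\sqrt\kappa\,z$.

**Lemma A.1.** *The function $\Phi$ is continuous and subadditive, and equals $\varphi$ on $[0,\ln9]$. It is locally Lipschitz on $(0,\infty)$, with $\Phi'\ge1$ almost everywhere. On $[\ln(8/5),\infty)$, $\Phi'\le8/5$ almost everywhere.*

**Proof.** If $s=\varphi(z)$ and $t=\varphi(z')$ are positive, then

$$\varphi'(z)=\tfrac12(s+1/s),\qquad \varphi(z+z')^2=s^2+t^2+s^2t^2.$$

Merging $z$ and $z'$ therefore strictly lowers $\varphi(z)+\varphi(z')$ if $st<2$, and strictly raises it if $st>2$.

Minimise $\sum_{i\le m}\varphi(z_i)$ over $z_i\ge0$ with sum $z$. At a minimiser, two positive parts have equal derivatives, so $s=t$ or $st=1$. The second case is excluded by merging. All positive parts are thus equal, and $\Phi(z)$ is the minimum over all finite partitions of $z$. This gives subadditivity.

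Let $m$ be optimal for $z$. Halving a part cannot help, so $z/m\le\ln9$. If $m\ge2$, merging two parts cannot help, so $z/m\ge\ln3$. In particular $m=1$ for $z<\ln9$.

Locally on $(0,\infty)$, $\Phi$ is the minimum of finitely many smooth functions. It is therefore locally Lipschitz, and almost everywhere $\Phi'(z)=\varphi'(z/m)\ge1$ for an optimal $m$. If $z\ge\ln(8/5)$, then $\varphi(z/m)^2\in[3/5,8]$, so $\varphi'(z/m)\le9/(2\sqrt8)<8/5$. ∎

Define $J(y)=y\,\Phi(\ln(1/y))$ for $0<y\le1/2$, and extend it by $J(0)=0$ and $J(1-y)=J(y)$. This function is continuous. It equals $\sqrt{y(1-y)}$ on $[1/9,8/9]$, so the formula $J(y)=y\,\Phi(\ln(1/y))$ holds on all of $(0,8/9]$.

**Lemma A.2.** *Every random variable $Y$ with values in $[0,1]$ satisfies*

$$J(\mathbb EY)\le\sqrt{\operatorname{Var}Y}+\mathbb EJ(Y).$$

**Proof.** For a fixed mean $x$, the right side is concave in the law of $Y$. Every law with mean $x$ is a mixture of laws with mean $x$ supported on at most two points. We may thus assume that $Y\in\{a,b\}$ with $a<x<b$, and by symmetry that $x\le1/2$. Write

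$$a=(1-\delta)x,\qquad b=(1+s^2)x,\qquad D=\frac{J(x)}x-\frac{J(b)}b,$$

where $0<\delta\le1$ and $s>0$. Then $\mathbb P(Y=b)=\delta/(s^2+\delta)$ and $\sqrt{\operatorname{Var}Y}=xs\sqrt\delta$.

Since $\Phi'\ge1$, we have $J(a)-aJ(x)/x\ge a\ln(x/a)\ge a\delta$, all three terms being zero if $a=0$. After multiplication by $(s^2+\delta)/x$, it suffices to prove that

$$E:=s\sqrt\delta\,(s^2+\delta)+s^2\delta(1-\delta)-\delta(1+s^2)D\ge0.$$

*Case $s\le1/2$.* Here $b\le5/8$, so Lemma A.1 gives $D\le\frac85\ln(1+s^2)\le\frac85s^2$. Hence

$$\delta(1+s^2)D\le2\delta s^2\le s\sqrt\delta\,(s^2+\delta).$$

*Case $s>1/2$.* We first show that $D\le s$. If $b\le8/9$, subadditivity gives $D\le\varphi(\ln(b/x))=s$. If $b>8/9$, then $b/x>8/5$ and $J(b)\ge\sqrt8\,(1-b)$. Therefore

$$\frac{J(x)}x\le\Phi\Big(\ln\frac bx\Big)+\frac85\ln\frac1b\le s+\frac85\,\frac{1-b}b\le s+\frac{J(b)}b.$$

With $r=\sqrt\delta$, the bound $D\le s$ gives

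$$E\ge sr(1-r)(s^2+sr+sr^2-r).$$

The last factor increases with $s$. At $s=1/2$ it equals $\frac12(r-\frac12)^2+\frac18>0$. ∎

## Appendix B. A ladder with shortcuts

Let $n=\lfloor\log_2(1/p)\rfloor$. Fix an integer $q\in[1,n]$ and $\theta\in(0,1]$, and put $\ell=n-q+1$. The *ladder* starts at $x_0=O$ and has the following transitions.

- From $x_j$ with $j<\ell$, it goes to $y_j$ with probability $\theta$ and otherwise to $z_j$.
- From $x_j$ with $\ell\le j<n$, it goes to $z_j$.
- From $z_j$, it goes to $x_{j+1}$ with probability $1/2$ and otherwise to $A$.
- From $y_j$, it goes to $x_{j+q}$ with probability $2^{-q}$ and otherwise to $A$.
- From $x_n$, it goes to $B$ with probability $2^np$ and otherwise to $A$.

The committor equals $2^jp$ at $x_j$, $y_j$ and $z_j$, and the jumps are bounded by $2^q$. We have $v(x_j)=0$ for $j<n$, and

$$v(z_j)=4^jp^2,\qquad v(y_j)=(2^q-1)4^jp^2,\qquad v(x_n)\le4^np^2.$$

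Let $h_j\le1$ be the probability of visiting $x_j$ given absorption in $B$. The unconditional probability of visiting $x_j$ is then $2^{-j}h_j$.

A successful trajectory misses $x_j$ only by passing through some $y_i$ with $j-q<i<j$. Each such passage has conditional probability $\theta h_i\le\theta$. Hence $h_j\ge1-q\theta$.

**Lemma B.1.** *Put $\Theta=n+1+\ell\theta2^{q/2}$. On the ladder, the following hold.*

*(i) For every $N$, some branching algorithm has $\operatorname{Var}(\widehat p)\le p^2\Theta/N$ and $C\le3N\Theta$.*

*(ii) $W_{\rm iso}\ge\frac14\theta2^q\big(\sum_{j<\ell}h_j\big)^2$.*

**Proof.** (i) Give the score $j$ to $x_j$ and $z_j$, the score $j+\lceil q/2\rceil$ to $y_j$, the score $n$ to $B$, and the score $0$ to $A$. Let $B_k$ be the set of states of score at least $k$, and take $R_k=2$.

The score never decreases before absorption, so (1) gives

$$N\operatorname{Var}(\widehat p)/p^2\le n+1+\ell\theta2^{q-\lceil q/2\rceil}\le\Theta.$$

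The cost satisfies

$$C\le2N\,\mathbb E\,2^{k(\infty)}\le2N\big(n+1+\ell\theta2^{\lceil q/2\rceil}\big)\le3N\Theta.$$

(ii) With iso-probability thresholds, the particles leaving $x_j$, $y_j$ and $z_j$ have a common weight $1/m_j$. By (1),

$$\frac{\operatorname{Var}(\widehat p)}{p^2}\ge\theta(2^q-1)\sum_{j<\ell}\frac{2^jh_j}{m_j}.$$

A particle leaving $y_j$ or $z_j$ falls into $A$ with probability at least $1/2$, and each such absorption ends a different launch. Thus

$$C\ge\frac12\sum_{j<\ell}m_j2^{-j}h_j.\tag{2}$$

The Cauchy–Schwarz inequality and $2^q-1\ge2^{q-1}$ finish the proof. ∎

Inequality (2) counts only absorbed particles. It does not depend on how one charges a particle that crosses several thresholds at once.

## Appendix C. Proofs

**Proof of Proposition 3.1.** Consider an algorithm with finite variance. Let $w_i$ be the weight of the $i$-th launched particle. Let $\sigma_i$ be the conditional standard deviation of its committor at the end of the launch.

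The weighted sum $S$ of the committors of the population is a nonnegative martingale under both selections and launches. Its final value $\widehat p$ has mean $p$, so $S$ is the conditional expectation of $\widehat p$ at every stage. By orthogonality of its increments,

$$\operatorname{Var}(\widehat p)\ge\mathbb E\sum_iw_i^2\sigma_i^2.$$

Let $Q_n$ be the weighted sum of $U$ after $n$ rounds, the population being frozen once the algorithm ends. A selection preserves the conditional mean of this sum. The $i$-th launch lowers it by at most $w_i\sigma_i$. Hence

$$U(O)\le\mathbb EQ_n+\mathbb E\sum_iw_i\sigma_i.$$

For each $\delta>0$ there is $c_\delta$ such that $\omega(y)\le\delta+c_\delta\,y\mathbf 1_{y<1}$. The total weight has mean $1$, so

$$\mathbb EQ_n\le\delta+c_\delta\,\mathbb E\big[\widehat p\,;\ \text{the algorithm has not ended after }n\text{ rounds}\big].$$

Therefore $\mathbb EQ_n\to0$. The sum over $i$ has $C$ terms on average, and Cauchy–Schwarz gives

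$$U(O)^2\le\Big(\mathbb E\sum_iw_i\sigma_i\Big)^2\le C\operatorname{Var}(\widehat p).\qquad∎$$

**Proof of Proposition 3.2.** Take $U(X_0,\dots,X_t)=\beta^{-1}\mathbb E_t\sum_{s\ge t}a_sv_s$. Since $\mathbb E_t\sum_{s\ge t}v_s=F_t(1-F_t)$ and $a$ is bounded, the first condition of Proposition 3.1 holds.

Continuing the trajectory up to a stopping time $\tau\ge t$ lowers $U$ on average by

$$\beta^{-1}\mathbb E_t\sum_{t\le s<\tau}a_sv_s\le\Big(\mathbb E_t\sum_{t\le s<\tau}v_s\Big)^{1/2},$$

where we used Cauchy–Schwarz and the hypothesis. The right side is the conditional standard deviation of $F_\tau$, so Proposition 3.1 applies. ∎

**Proof of Proposition 4.1.** By Lemma A.2, Proposition 3.1 applies to $U(\pi)=J(f(x))$, where $x$ is the endpoint of $\pi$. It gives $W^*\ge\Phi(L)^2\ge\kappa L^2$. For $p\ge1/9$, Lemma A.1 gives $\Phi(L)^2=(1-p)/p$, which crude Monte Carlo attains.

Suppose that $F$ is continuous, and use the levels $p^{1-k/m}$, the last stage being run until absorption. At each stage, draw $N$ copies uniformly among the survivors and share the survivors' total weight equally among them. By optional stopping, every launch succeeds with probability $g=p^{1/m}$. Thus $C\le mN$ and

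$$\frac{\operatorname{Var}(\widehat p)}{p^2}=\Big(1+\frac{1/g-1}N\Big)^m-1.$$

Letting $N\to\infty$ gives $W^*\le m^2(p^{-1/m}-1)$. ∎

**Proof of Proposition 4.2.** Let $\mu_k$ be the entrance law on threshold $k$, and put $\bar g_k=\mu_k(g_k)$, so that $\prod_{k=0}^M\bar g_k=p$. Propositions 3.1 and 3.2 of Lagnoux and Lezaud (2016) give, for $R_k\ge1$,

$$\frac{\operatorname{Var}(\widehat p)}{p^2}\ge\sum_{k=0}^M\frac{1-\bar g_k}{r_k\gamma_k\bar g_k},\qquad C=\sum_{k=0}^Mr_k\gamma_k\,\mu_k(c(g_k)).\tag{3}$$

For iso-probability thresholds, the inequality is an equality and each $g_k$ is constant.

(i) In that case Cauchy–Schwarz gives $W\ge\alpha(c)L^2$. Conversely, fix $g\in(0,1)$. Use $\lceil L/\ln(1/g)\rceil$ steps of equal probability $g'\ge g$, with $R_k=1/g'$. Then $W\le L^2c(g)/\psi(g')$, and $g'\to g$ as $p\to0$.

If $c$ is convex, Jensen's inequality and (3) show that replacing each $g_k$ by $\bar g_k$ increases neither the variance nor the cost.

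(ii) The function $x\mapsto1/\psi(e^{-x})=(e^x-1)/x^2$ is strictly convex. So $\psi$ increases to its maximum $1/\kappa$ at some point $g^*$ and then decreases.

For $g\le g^*$, we have $c(g)\ge c(g^*)\ge\alpha(c)/\kappa$. For $g=e^{-x}\ge g^*$,

$$\frac{\psi(g)}{1-g}=\Big(\frac{x}{2\sinh(x/2)}\Big)^2\ge\frac{\psi(g^*)}{1-g^*}\ge\frac1\kappa.$$

In both cases $c(g)\ge\alpha(c)(1-g)/\kappa$. Now (3) and Cauchy–Schwarz give

$$W\ge\frac{\alpha(c)}\kappa\Big(\sum_k\frac{1-\bar g_k}{\sqrt{\bar g_k}}\Big)^2\ge\frac{\alpha(c)}\kappa L^2.$$

(iii) Take $c(g)=\delta(2-g)+\psi(\max(g,g^*))$, with $\delta>0$ and $\psi(1)=0$. Then $\alpha(c)\ge1$.

Fix $g\in(0,1)$. From $O$ or from cell 1, a particle reaches cell 1 of the next threshold with probability $g$, and otherwise reaches its cell 2. From cell 2 it is killed. From cell 1 of threshold $M$ it reaches $B$.

Then $p=g^M$. With $r_k=g^{-k}$, the relative variance is $M(1-g)/g$ and the cost is $(M+1)c(1)+Mc(0)(1-g)/g$. Hence

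$$\lim_{M\to\infty}\frac W{L^2}=\frac{1-g}{g\ln^2g}\Big(\delta+\Big(2\delta+\frac1\kappa\Big)\frac{1-g}g\Big).$$

This tends to $1/\kappa$ as $\delta\to0$ and then $g\to1$. ∎

**Proof of Propositions 5.1 and 5.2.** Let $\lambda_k=4^kp$ for all $k\ge0$, and use as levels those lying in $(p,1]$. Then $F_t<\lambda_{k(t)+1}$, and the maximal inequality gives $\gamma_k\le4^{-k}$.

*Upper bound for arbitrary jumps.* Take $r_k=2^k$, so that $C\le2$. For $a_t=2^{-k(t)}$,

$$\mathbb E_t\sum_{s\ge t}a_s^2v_s\le4^{-k(t)}F_t\le4p.$$

By (1) and Proposition 3.2, $\operatorname{Var}(\widehat p)\le2p^{3/2}\sqrt{W^*}$. Hence $W\le4\sqrt{W^*/p}$.

*Upper bound for bounded jumps.* Let $i=\lfloor\log_4(1/(Kp))\rfloor$ and $K'=4^{-i}/p\in[K,4K)$. Put

$$\rho_k^2=\lambda_{k+1}\min(K'\lambda_{k+1},1),\qquad r_k=\rho_k/\rho_0.$$

Since $\rho_k=2^{k+1}\sqrt p\,\min(2^{k+1-i},1)$, every $R_k$ is $2$ or $4$. Moreover,

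$$\rho_0C\le\sum_{k\ge0}4^{-k}\rho_k=4(i+1)\,p\sqrt{K'}.$$

Fix $t$ and $j\ge k(t)$. The times $s\ge t$ with $k(s)=j$ form an interval $[T,T')$ between two stopping times, possibly infinite. We call it *band $j$*. If it is nonempty, then $F_{T'}\le\min(K'\lambda_{j+1},1)$. Optional stopping gives

$$\mathbb E_t\sum_{T\le s<T'}v_s\le\mathbb E_t\big[F_{T'}^2\,;\,T<T'\big]\le\min(K'\lambda_{j+1},1)\,F_t.$$

For $a_s=1/\rho_{k(s)}$, it follows that

$$\mathbb E_t\sum_{s\ge t}a_s^2v_s\le\sum_{j\ge k(t)}\frac{F_t}{\lambda_{j+1}}\le\frac43.$$

By (1) and Proposition 3.2, $\operatorname{Var}(\widehat p)\le\rho_0\,p\sqrt{4W^*/3}$. Therefore

$$W_{\rm iso}\le10\sqrt K\,\ln\big(e/(Kp)\big)\sqrt{W^*}.$$

Dividing the two upper bounds by $W^*$ and using $W^*\ge\kappa L^2$ gives the upper bounds of Proposition 5.2. They also hold with the infimum over branching algorithms in the denominator, since it is at least $W^*$.

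*Sharpness in Proposition 5.1.* Take the ladder with $q=n$ and $\theta=\sqrt{wp}$. Then $\ell=1$ and $h_0=1$. Lemma B.1 gives a branching algorithm with $W\le3(n+1+\sqrt w)^2\lesssim w$. It also gives

$$W_{\rm iso}\ge\theta2^n/4\ge\tfrac18\sqrt{w/p}.$$

Together with $W_{\rm iso}\le4\sqrt{W^*/p}$, these inequalities yield both equivalences.

*Sharpness in Proposition 5.2.* Take the ladder with

$$q=\lfloor\log_2K\rfloor,\qquad\theta=\frac{n}{9\,\ell\,2^{q/2}}.$$

Since $n\le q\ell$, and $q^22^{-q/2}\le9/2$ for every positive integer $q$, we have $q\theta\le1/2$. Hence $h_j\ge1/2$.

Lemma B.1 now gives a branching algorithm with $W\le14n^2$, while $W_{\rm iso}\ge n\ell2^{q/2}/144$. The ratio is at least a constant times

$$\frac{\ell2^{q/2}}n\asymp\sqrt K\,\frac{\ln(e/(Kp))}L.$$

The choice $K=1/p$ gives the lower bound over all chains. ∎

**Proof for Example 5.3.** From any state with a failed component, repairs lead to absorption within $d+2$ steps with probability bounded below. The mean number of remaining steps is therefore $O(1)$. A given component of order $b$ fails before absorption with probability $O(\varepsilon^b)$. In the first step from $O$, it fails with probability $\asymp\varepsilon^{b-1}$.

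Let $h(x)$ be the least total order of further failures needed to bring the system down. Apply the strong Markov property at the successive failures of the required components. For $|x|>0$, this shows that $f(x)=O(\varepsilon^{h(x)})$ and that the mean number of visits to $x$ is $O(\varepsilon^{|x|-1})$. Together with the direct path through the ordinary components, it gives $p\asymp\varepsilon^{d-1}$.

Let $x^*$ be the state where only the special component of order $m$ is down. Then $f(x^*)=O(\varepsilon^d)$, so $f(x^*)<p$ for small $\varepsilon$. Iso-probability thresholds therefore do not replicate a particle going from $O$ to $x^*$. This step has probability $\asymp\varepsilon^{m-1}$. Also $v(x^*)\gtrsim\varepsilon^d$, because the other special component may fail next. By (1) and $C\ge N$,

$$W_{\rm iso}\gtrsim\varepsilon^{m-1+d}/p^2\asymp\varepsilon^{-m}.$$

For the thresholds $\{|x|>k\}$, take $N=1$. Then $\gamma_k=O(\varepsilon^k)$, so $C=O(1)$. In (1), bound $v(x)$ by $\sum_yP(x,y)f(y)^2$ and consider each transition $x\to y$.

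- If $|x|\ge d$, its contribution is $O(\varepsilon^{2d-2})$.
- If $0<|x|<d$ and it is a repair, the same bound holds, because $h(y)\ge d-|x|$.
- If $0<|x|<d$ and it is a failure of order $b$, its contribution is $O(\varepsilon^{2(|y|+h(y))-b-2})$. From $O$, this exponent is larger by one.

We always have $|y|+h(y)\ge d$. If a special component is down in $y$, then $|y|+h(y)\ge d+m$. Since $b\le2m+1$, the last exponent is at least $2d-3$ for both kinds of component. Hence $W=O(1/\varepsilon)$. ∎

**Proof of Proposition 6.1.** *Upper bound.* Use $\lambda_k=2^kp$ and $r_k=N2^k$, so that $C\le N(1+\log_2(1/p))\le3NL$. Bands are defined as above.

Fix $K\ge2$, a parameter of the analysis only. Call step $s$ *long* if $F_{s+1}>K\lambda_{k(s)+1}$, and let $I_s$ be the indicator of this event. Put

$$e_s=\mathbb E_s[F_{s+1}I_s],\qquad v'_s=\mathbb E_s\big[(F_{s+1}(1-I_s)-F_s)^2\big].$$

On a long step, $F_{s+1}\ge2F_s$ and $F_{s+1}\ge Kp$. Hence $\mathbb E_s[F_{s+1}^2I_s]\le4v_s$, and

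$$v'_s\le v_s,\qquad e_s^2\le4v_s\,\mathbb E_sI_s,\qquad e_s\le4v_s/(Kp).$$

A long step ends its band. Given the trajectory up to time $t$, band $j\ge k(t)$ ends in this way with probability at most $F_t/(K\lambda_{j+1})$. These bounds sum to at most $2/K$. Proposition 3.2 with $a_s=e_s/v_s$, where $0/0=0$, yields

$$\mathbb E\sum_se_s\le p\sqrt{8W^*/K}.\tag{4}$$

Next, $v'_s=\mathbb E_s[F_{s+1}^2(1-I_s)]-F_s^2+2F_se_s$. We sum this identity over a nonempty band $[T,T')$, in which only the last step can be long. This gives

$$\mathbb E_T\sum_{T\le s<T'}v'_s\le\mathbb E_T[F_{T'}^2\,;\text{no long step}]+2\lambda_{j+1}\mathbb E_T[F_{T'}\,;\text{a long step}]\le K\lambda_{j+1}F_T.$$

For $a_s=v'_s/(v_s\lambda_{k(s)+1})$ we have $a_s^2v_s\le v'_s/\lambda_{k(s)+1}^2$, and therefore

$$\mathbb E_t\sum_{s\ge t}a_s^2v_s\le\sum_{j\ge k(t)}\frac{KF_t}{\lambda_{j+1}}\le2K.$$

Proposition 3.2 yields

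$$\mathbb E\sum_s\frac{v'_s}{\lambda_{k(s)+1}}\le p\sqrt{2KW^*}.\tag{5}$$

Split each increment of $F$ into the centred terms $F_{s+1}I_s-e_s$ and $F_{s+1}(1-I_s)-F_s+e_s$. The second has conditional variance at most $v'_s$. Summing with weights over all particles gives $\widehat p-p=D_1+D_2$. By (4), (5) and $r_k=N\lambda_{k+1}/(2p)$,

$$\mathbb E|D_1|\le2p\sqrt{8W^*/K},\qquad \mathbb ED_2^2\le\frac{2p^2}N\sqrt{2KW^*}.$$

Note that $W^*\ge\Phi(\ln2)^2=1$. Choose $K=c_1W^*/\eta^2$ and then $N=\lceil c_2W^*/\eta^3\rceil$, with large universal constants. By Markov's and Chebyshev's inequalities, each $|D_i|$ exceeds $\eta p/2$ with probability at most $1/200$.

*Lower bound.* Take the ladder with $\theta=8\eta/n$ and $q=\lfloor2\log_2(1/\theta)\rfloor$. For small $p$, the condition $p^{1/4}\le\eta\le1/2$ gives $1\le q\le3n/4$. Hence $\ell\ge n/4$ and $\Theta\le2n+1$.

Lemma B.1(i) and Proposition 4.1 give $W^*\asymp L^2$. With $N=\lceil100\Theta/\eta^2\rceil$, the algorithm of that lemma has precision $\eta$ at cost $\lesssim L^2/\eta^2$.

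Now take any iso-probability thresholds. Let $\widehat p_0$ be the part of $\widehat p$ carried by trajectories that visit no $y_j$. Then

$$\mathbb E\widehat p_0=(1-\theta)^\ell p\le e^{-2\eta}p<(1-\eta)p.$$

The variable $\widehat p_0$ is a sum of $N$ independent, identically distributed, nonnegative terms, one per initial particle. Each term vanishes with probability at least $1/2$, since no replication occurs at $x_0$, $y_0$ or $z_0$.

Feige (2006, Theorem 1) proved that independent nonnegative variables $\xi_i$ with means at most $\mu$, where $\mu>0$, satisfy

$$\mathbb P\Big(\sum\xi_i<\sum\mathbb E\xi_i+\mu\Big)\ge\frac1{13}.$$

Apply this to the first $N-1$ terms, and require the last term to vanish. We obtain $\mathbb P(\widehat p_0<\mathbb E\widehat p_0)\ge1/26$.

Finally, $\widehat p=\widehat p_0$ unless some particle makes a transition $y_j\to x_{j+q}$. By (2), the mean number of these transitions is at most $2\theta2^{-q}C\le4\theta^3C$. If $C\le\theta^{-3}/200$, then

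$$\mathbb P\big(\widehat p<(1-\eta)p\big)\ge\frac1{26}-\frac1{50}>\frac1{100}.$$

Hence $C_{\rm iso}(\eta)\gtrsim L^3/\eta^3$. The first part gives the matching upper bound. ∎
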